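# How Bandwidth Affects Algorithms That Barely Use It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CONGEST algorithm that sends only a few messages over each link seems to have no use for wider links, even when it runs for quadratically many rounds. We determine how much bandwidth helps, in the worst case, for the problems that such algorithms solve.

Consider algorithms that run for polynomially many rounds, send at most $C$ messages of $O(\log n)$ bits over each link in each direction, and have $O(\log n)$ bits of input and output per link. Using messages of $B\ge\log n$ bits, randomness, and unrestricted local computation, we simulate every such algorithm in

$$\widetilde O\left(D+\min\left\{\Big(\frac{C^2n^4}{B}\Big)^{1/3},\ \ n\sqrt{\frac{CD}{B}}+(Cn^2D)^{1/3},\ \ \frac{n^2}{B}\right\}\right)$$

rounds, where $n$ is the number of nodes and $D$ is the diameter. For each $C$, a single promise problem matches this bound up to polylogarithmic factors, for all these bandwidths and all diameter bounds $2\log n\le D\le n$. For constant $C$ and polylogarithmic $D$ in this range, the complexity falls like $n/\sqrt B$, stays at $n^{2/3}$ from $B=n^{2/3}$ to $B=n^{4/3}$, and then falls like $n^2/B$.

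## 1 Introduction

### 1.1 Context

In the CONGEST$_B$ model a link carries $B$ bits per round. Olivetti [21] classified problems by the way their round complexity responds to $B$. Unweighted All Pairs Shortest Path is *bandwidth efficient*, since its speedup is linear in $B$. Minimum Spanning Tree is *bandwidth sensitive*, with speedup about $\sqrt B$. A pointer-following problem called $Distance_k$ is *bandwidth insensitive* over a wide range of $B$.

In all three examples, the algorithm for small bandwidth uses some link many times. In the first two, the messages on that link can be packed together. In the third they cannot, because each depends on the previous one.

Many algorithms are slow although they use no link often. The Gale–Shapley algorithm sends at most one proposal and one rejection over each link. The peeling algorithm for the $k$-core announces each deletion once, and a depth-first traversal crosses each link a constant number of times. Such algorithms can have long chains of dependent messages, and enlarging the messages does not shorten these chains.

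We ask what bandwidth can do in this situation. *If a problem can be solved by using each link at most $C$ times, how many rounds may it need in CONGEST$_B$?* Apart from running the given algorithm, the only general method we know of is to collect the whole input at one node, in $\widetilde O(D+n^2/B)$ rounds.

### 1.2 Our Results

Call an algorithm *$C$-light* if it runs for polynomially many rounds and sends at most $C$ messages of $O(\log n)$ bits over each link in each direction. Inputs and outputs have $O(\log n)$ bits per link. Let

$$F=D+\min\left\{\Big(\frac{C^2n^4}{B}\Big)^{1/3},\ \ n\sqrt{\frac{CD}{B}}+(Cn^2D)^{1/3},\ \ \frac{n^2}{B}\right\}.\tag{1}$$

We prove the following for every $B\ge \log n$.

- Every $C$-light algorithm can be simulated in $\widetilde O(F)$ rounds of CONGEST$_B$ (Theorem 1). The simulation is randomized and uses unrestricted local computation.
- A promise problem $Relay_C$, a variant of $Distance_k$, has a deterministic $C$-light algorithm and requires $\Omega(F/\log n)$ rounds on networks of diameter at most $D$, for all $2\log n\le D\le n$ (Theorem 7).

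For constant $C$, the worst-case complexity is therefore as follows, up to polylogarithmic factors.

| Bandwidth | Rounds | Behaviour in this range |
|---|---|---|
| $B\le D^3/n^2$ | $n^{4/3}/B^{1/3}$ | sensitive |
| $D^3/n^2\le B\le (n^2D)^{1/3}$ | $n\sqrt{D/B}$ | sensitive |
| $(n^2D)^{1/3}\le B\le (n^4/D)^{1/3}$ | $(n^2D)^{1/3}$ | insensitive |
| $(n^4/D)^{1/3}\le B\le n^2/D$ | $n^2/B$ | efficient |

Thus one problem passes through all three classes of [21]. The guarantee is already nontrivial at $B=\log n$, where it is $\widetilde O(\min\{n\sqrt D,n^{4/3}\})$, although a constant-congestion algorithm can have a chain of $\Theta(n^2)$ dependent messages. The insensitive range also gives a limit: at bandwidth $(n^2D)^{1/3}$, no problem with an $O(1)$-light algorithm needs more than $\widetilde O((n^2D)^{1/3})$ rounds.

Olivetti also asks for the least bandwidth at which a task can be solved in time proportional to the diameter. By (1), solving $Relay_C$ in $\widetilde O(D)$ rounds requires $B=\widetilde\Omega(n^2/D)$, even for $C=1$. This is the bandwidth at which the entire input can be collected in that time.

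These bounds are tight for the class of light algorithms. Particular problems in the class, including the examples above, may have faster solutions.

## 2 Related Work

Bounds that depend on $B$ have mostly been proved for individual problems. Besides the results of [21], Elkin [6] gave large-bandwidth algorithms for exact shortest paths. Building on Peleg and Rubinovich [22], Das Sarma et al. [5] proved $\widetilde\Omega(D+\sqrt{n/B})$ lower bounds for many global problems. Nanongkai, Das Sarma and Pandurangan [17] strengthened that reduction so that it yields two-party protocols with few rounds, and applied it to pointer chasing. Lemma 9 is a version of their reduction for our networks.

The number of messages per link is known as the *congestion* of an algorithm. Ghaffari [9] showed that it governs how well several algorithms can be run together, and Ghaffari and Trygub [10] computed shortest paths with polylogarithmic congestion. We use low congestion for a different purpose, namely to shorten the execution of a single algorithm.

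For $k$-step pointer chasing on $N$ pointers, Nisan and Wigderson [20] showed that saving one round is expensive. Mao, Yang and Zhang [15] proved a randomized bound of $\Omega(N/k+k)$ bits, and permutation versions appear, for example, in [2]. We cannot afford to lose a factor of $k$. Lemma 8 shows that on permutations, listing the path with $k/100$ messages costs $\Omega(N)$ bits. Its proof uses the density-restoring partitions of Göös, Pitassi and Watson [11], which were applied to pointer chasing in [15].

Our simulation draws on several known ideas. Chang and Su [4] collect well-connected clusters at high-degree nodes. Decompositions with decreasing thresholds appear in [18], and decompositions computed from sparsifiers in [8]. Our bound on the length of flow paths adapts the layering argument of Even and Tarjan [7]. We move data by random network coding [1] and by reversing a linear code [13]. Finally, we use speculative execution with rollback, due to Jefferson [12], organized along a random hierarchy in the manner of Bartal [3].

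## 3 Model and Definitions

The network is a connected simple graph $G=(V,E)$ with $n$ nodes. Nodes have distinct $O(\log n)$-bit identifiers and know $n$. In each synchronous round of CONGEST$_B$, a node may send $B\ge\log n$ bits to each neighbour, or remain silent. Local computation is unrestricted.

The input and the output of a node $v$ have $O(\deg(v)\log n)$ bits. Let $C\ge1$ be an integer known to the nodes, which may depend on $n$. An algorithm is **$C$-light** if

- it uses messages of $O(\log n)$ bits and stops within $n^{O(1)}$ rounds, and
- in every execution on a legal input, each link carries at most $C$ messages in each direction.

A light algorithm may use private coins and may draw conclusions from silence. Some bound on its running time is necessary, since otherwise the length of one silence could encode any amount of data.

Logarithms are binary, $n$ is sufficiently large, and $\widetilde O$ hides factors polylogarithmic in $n$. "With high probability" means with probability $1-O(1/n)$. We write $e(S,S')$ for the number of links between disjoint node sets $S$ and $S'$.

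In $O(D)$ rounds the nodes can elect a leader, build a BFS tree, and estimate $D$ within a factor of two. Collecting or broadcasting $m$ words of $O(\log n)$ bits over this tree takes $\widetilde O(D+m/B)$ rounds. We also use two published results.

**Sparsifiers** (Koutis [14, Theorem 5]). For $\epsilon\ge1/\mathrm{polylog}\,n$, a polylogarithmic number of rounds with $O(\log n)$-bit messages suffices to compute a reweighted subgraph with $\widetilde O(n)$ edges in expectation that, with high probability, preserves every cut within a factor $1\pm\epsilon$. By counting the edges and repeating if necessary, we may assume the size bound at a cost of $\widetilde O(D)$ rounds.

**Random partitions** (Miller, Peng and Xu [16]). For $1\le d\le n$, every graph with at most $n$ vertices has a random partition in which each part induces a subgraph of diameter less than $d$, and each edge is cut with probability $O(\log n/d)$.

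## 4 Speeding Up Light Algorithms

This section states the upper bound and reduces it to three lemmas.

**Theorem 1.** *Let $\mathcal A$ be a $C$-light algorithm and let $B\ge\log n$. There is a randomized CONGEST$_B$ algorithm that, with high probability, produces the outputs of $\mathcal A$ in $\widetilde O(F)$ rounds on every $n$-node network of diameter $D$. If $\mathcal A$ is randomized, these are its outputs for freshly drawn coins.*

Fix an integer $s$ with $\sqrt n\le s\le n$. A set $U\subseteq V$ is *cohesive* if

$$e(S,U\setminus S)\ \ge\ \frac{|S|\,|U\setminus S|}{s^2}\qquad\text{for every } S\subseteq U.$$

The *record* of a node $v$ consists of its input and the identifiers of its neighbours, in port order. We pad it to exactly $\beta\deg(v)$ bits, where $\beta=\Theta(\log n)$ is large enough that the output of $v$ also fits in this length.

The simulation has three phases. We partition the network into cohesive *clusters*, gather the records of each cluster at one of its nodes, and let these *hosts* replay $\mathcal A$.

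**Lemma 2 (clustering).** *In $\widetilde O(D+n/B)$ rounds, with high probability, all nodes can learn a partition of $V$ into cohesive clusters with at most $n^2/s^2$ links between different clusters.*

**Lemma 3 (gathering).** *In such a partition, each cluster induces a subgraph of diameter $O(s\log n)$. In $\widetilde O(D+s+s^2/B)$ rounds, with high probability, a host in each cluster can learn all records of that cluster. It can later deliver to every node $v$ of the cluster any string of $\beta\deg(v)$ bits, within the same time bound.*

**Lemma 4 (replaying).** *Once the hosts know these records, they can compute the outputs of $\mathcal A$ for their clusters in $\widetilde O(D+n/B+C(n/s)^2\min\{D,s\})$ rounds, with high probability.*

*Proof of Theorem 1.* Collecting everything at the leader takes $\widetilde O(D+n^2/B)$ rounds, which gives the last term of the minimum in (1). The three lemmas give

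$$\widetilde O\Big(D+s+\frac{s^2}{B}+\frac{Cn^2}{s^2}\min\{D,s\}\Big)\tag{2}$$

rounds. This bound is available for every real $s\ge\sqrt n$: round $s$ up if $s\le n$, and collect everything otherwise.

Take $s=\min\{(Cn^2DB)^{1/4},(Cn^2D)^{1/3}\}$. Each of $s$, $s^2/B$ and $Cn^2D/s^2$ is then at most $n\sqrt{CD/B}+(Cn^2D)^{1/3}$. This gives the middle term.

If $B^2\le Cn^2$, take $s=(Cn^2B)^{1/3}$. Then $s\le s^2/B=Cn^2/s=(C^2n^4/B)^{1/3}$, which gives the first term. If $B^2>Cn^2$, the first term is at least $n^2/B$, so it is already covered. ∎

## 5 Clustering

A leader that knew $G$ could prove Lemma 2 by splitting clusters along violating cuts. Our leader can only afford a sparsifier, which need not preserve the cuts of induced subgraphs. We show that logarithmically many sparsifiers suffice.

*Proof of Lemma 2.* Put $J=\lceil2\log n\rceil$, $\epsilon=1/(6J)$, and $\theta_i=2(1-3\epsilon)^{i-1}/s^2$. Starting from $\mathcal P_0=\{V\}$, we compute successively finer partitions $\mathcal P_1,\dots,\mathcal P_J$.

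For a refinement $\mathcal Q$ of $\mathcal P_{i-1}$, let $g(\mathcal Q)$ be the number of pairs of nodes that it newly separates, and let $c(\mathcal Q)$ be the number of links that it newly cuts. In iteration $i$, the leader collects a sparsifier of the graph formed by the links inside the parts of $\mathcal P_{i-1}$. Since $c(\mathcal Q)$ is half a sum of cut values in this graph, rescaling gives estimates

$$c(\mathcal Q)\le\tilde c(\mathcal Q)\le(1+\epsilon)c(\mathcal Q)\qquad\text{for all }\mathcal Q.$$

The leader broadcasts a refinement $\mathcal P_i$ that maximizes $\theta_i g-\tilde c$. Each iteration takes $\widetilde O(D+n/B)$ rounds.

Let $g_i$ and $c_i$ be the values of $g$ and $c$ for $\mathcal P_i$. The trivial refinement has objective zero, so $c_i\le\theta_ig_i$. The total number of cut links is therefore at most $\theta_1\binom n2\le n^2/s^2$.

The partition $\mathcal P_{i+1}$ was also a candidate in iteration $i$. Hence

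$$\theta_i(g_i+g_{i+1})-(1+\epsilon)(c_i+c_{i+1})\le\theta_ig_i-c_i .$$

Rearranging, and using $(1+\epsilon)(1-3\epsilon)\le1-2\epsilon$, we get

$$\theta_ig_{i+1}\le(1+\epsilon)c_{i+1}+\epsilon c_i\le(1-2\epsilon)\theta_ig_{i+1}+\epsilon\theta_ig_i .$$

Thus $g_{i+1}\le g_i/2$. As $g_1<n^2/2$, we have $g_J=0$, so the trivial refinement is optimal in the last iteration. Every split $(S,U\setminus S)$ of a final cluster consequently satisfies

$$e(S,U\setminus S)\ge\frac{\theta_J}{1+\epsilon}|S||U\setminus S|\ge\frac{2(1-3\epsilon J)}{s^2}|S||U\setminus S|=\frac{|S||U\setminus S|}{s^2}.\qquad∎$$

## 6 Gathering

Fix a cluster $U$ with at least two nodes and let $H=G[U]$. Its host $r$ is a node of maximum degree $\Delta$ in $H$. Write $\mathrm{vol}(S)=\sum_{v\in S}\deg_H(v)$. We first show that good routes to $r$ exist, and then move the data without computing them.

**Lemma 5.** *For some $\lambda=O(s\log n)$ depending only on $s$ and $n$, there is a family of paths in $H$, with $\deg_H(v)$ paths from each $v\ne r$ to $r$, such that every path has length at most $\lambda$ and every link is used at most $4s^2$ times in each direction.*

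*Proof.* We claim that every nonempty $S\subseteq U\setminus\{r\}$ satisfies

$$\mathrm{vol}(S)\le2s^2\,e(S,U\setminus S).\tag{3}$$

If $|U\setminus S|\ge\Delta/2$, then $\mathrm{vol}(S)\le2|S||U\setminus S|$, and cohesion gives (3). Otherwise $r$ has at least $\Delta/2$ neighbours in $S$, while $\mathrm{vol}(S)\le\Delta n\le\Delta s^2$.

Give each direction of each link capacity $4s^2$ and cost one. By (3), there is an integral flow sending $\deg_H(v)$ units from each $v\ne r$ to $r$. Choose one of minimum cost. Duality gives integer potentials $y$, with $y(r)=0$, such that

- $y(u)-y(v)\ge1$ if the arc $(u,v)$ carries flow, and
- $y(u)-y(v)\le1$ if the arc $(u,v)$ is not saturated.

All nodes other than $r$ have positive potential, and the flow decomposes into paths of length at most $y^*=\max_v y(v)$. It remains to bound $y^*$.

Let $n_i$ be the number of nodes of potential $i$. Put $S_i=\{v:y(v)\ge i\}$, $b_i=|S_i|$, and $a_i=|U|-b_i$. For $1\le i\le y^*$, no flow enters $S_i$, so exactly $\mathrm{vol}(S_i)$ units leave it. By (3), at most half of the arcs leaving $S_i$ are saturated. The others go from potential $i$ to potential $i-1$. Since $H$ is simple and $U$ is cohesive,

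$$n_{i-1}n_i\ge\frac{a_ib_i}{2s^2},\qquad\text{and hence}\qquad n_{i-1}+n_i\ge\frac{\min\{a_i,b_i\}}{s}.$$

While $a_i\le b_i$, this gives $a_{i+1}\ge(1+1/s)a_{i-1}$. Afterwards it gives $b_{i-1}\ge(1+1/s)b_{i+1}$. Since $a_1\ge1$ and $b_{y^*}\ge1$, each of the two ranges contains $O(s\log n)$ indices. ∎

*Proof of Lemma 3.* The diameter bound follows from Lemma 5. We first broadcast the degree of every node in $G$ and in its cluster, in $\widetilde O(D+n/B)$ rounds. This determines the hosts and the lengths of all records. The clusters then work in parallel on their own links.

**The code.** Let $z_v$ be the record of $v$. The *view* of $v$ at time $i$ is the binary vector consisting of $z_v$ and one $B$-bit block for each round up to $i$ and each $u\in U$. That block is the message received from $u$ in that round, or zero if $u$ is not a neighbour.

Assume for now that the nodes share independent uniformly random matrices $A_{u,v,i}$ over $\mathbb F_2$, each with $B$ rows. In round $i$, node $u$ sends to its neighbour $v$ the product of $A_{u,v,i}$ with its view at time $i-1$. This continues for

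$$\tau=\lambda+\big\lceil 8s^2(\beta+10\log n)/B\big\rceil$$

rounds.

**Decoding.** An *alternative* is a graph $H'$ on $U$ together with strings $z'=(z'_v)\ne z$ of the prescribed lengths, such that either $H'=H$, or the strings are well-formed records describing $H'$. In both cases, a node with $z'_v=z_v$ has the same neighbours in $H$ and $H'$. We show that, except with probability $2^{-n}$, no alternative gives $r$ its true final view.

Suppose that an alternative does. Let $t(v)$ be the first time at which the two views of $v$ differ, or $\tau+1$ if they never do. Then $t(r)=\tau+1$, and $S=t^{-1}(0)$ is the nonempty set of nodes whose strings differ.

If $uv$ is a link of $H$ and $t(u)<i<t(v)$, then this link is also present in $H'$, and $A_{u,v,i}$ maps two distinct views to the same message. Expose the matrices round by round. Each such coincidence has conditional probability $2^{-B}$. A given alternative thus produces a given function $t$ with probability at most $2^{-B\kappa}$, where

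$$\kappa=\sum_{(u,v)}\max\{0,\ t(v)-t(u)-1\}$$

and the sum is over ordered pairs of neighbours in $H$.

Along each path of Lemma 5 that starts in $S$, the summands add up to at least $\tau-\lambda$. There are $\mathrm{vol}(S)\ge1$ such paths, and each ordered pair lies on at most $4s^2$ of them. Using $s^2\ge n$, we obtain

$$B\kappa\ge B(\tau-\lambda)\max\Big\{1,\frac{\mathrm{vol}(S)}{4s^2}\Big\}\ge(\beta+10\log n)\,(\mathrm{vol}(S)+n).$$

At most $n^2/s^2\le n$ links leave $U$, so there are at most $2^{1+\beta(\mathrm{vol}(S)+n)}$ alternatives for a given $S$. There are at most $(\tau+2)^n\le n^{3n}$ functions $t$. A union bound proves the claim. The host can therefore find the records by exhaustive search.

**Delivery.** On the true graph $H$, the map $\Phi$ from the initial strings to the final view of $r$ is linear. The claim, applied to alternatives with $H'=H$, shows that $\Phi$ is injective. Hence $\Phi^\top$ is surjective. The host now knows $\Phi$, and it chooses a vector $\xi$ such that $\Phi^\top\xi$ is the list of strings it wants to deliver.

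The nodes compute $\Phi^\top\xi$ by running the code backwards. Each node $v$ keeps a vector $\xi_v$ in the format of its final view. Initially $\xi_r=\xi$ and the others are zero. For $i=\tau,\dots,1$, each node $v$ removes the blocks of round $i$ from $\xi_v$ and sends each neighbour $u$ the block indexed by $u$. Node $u$ multiplies this block by $A_{u,v,i}^\top$ and adds the result to what remains of $\xi_u$.

For any initial strings $z'$, such a step preserves the sum, over all $v$, of the inner product of $\xi_v$ with the view of $v$ of the same length. At the end, $\sum_v\langle\xi_v,z'_v\rangle=\langle\xi,\Phi z'\rangle$ for every $z'$. Thus the vectors $\xi_v$ form $\Phi^\top\xi$.

**Removing shared randomness.** We use Newman's argument [19]. Given the information already broadcast, there are $2^{O(n^2\log n)}$ possibilities for $(H,z)$. By Hoeffding's inequality and a union bound, there is a list of $n^7$ families of matrices such that, for each possibility, at most a $1/n^2$ fraction of the list fails. All nodes of the cluster compute the first such list, and the host broadcasts a random index into it. All clusters succeed with probability at least $1-1/n$. ∎

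## 7 Replaying

We now prove Lemma 4. Each host draws the coins of its nodes once and for all, which fixes the *true execution* of $\mathcal A$. We extend $\mathcal A$ arbitrarily to histories that cannot occur, keeping its bounds on time and message size.

In this section, a *message* is a tuple (round, sender, receiver, content) whose sender and receiver are in different clusters. It has $O(\log n)$ bits. Its first three entries form its *slot*, and messages are ordered lexicographically by slot. The true execution has messages $e_1<\dots<e_M$, where $M\le M_0=2Cn^2/s^2$.

Let $Z$ be a set of messages with distinct slots. Each host can run $\mathcal A$ on its cluster under the assumption that the incoming messages are exactly those in $Z$. Let $\mathrm{Out}(Z)$ be the set of messages sent in all these runs. What a cluster sends in a round depends only on what it received in earlier rounds.

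We call $Z$ *sound* if $Z\subseteq\mathrm{Out}(Z)$. The members of $\mathrm{Out}(Z)\setminus Z$ are *pending*. A host can compute its own pending messages from the members of $Z$ that enter or leave its cluster.

**Lemma 6.** *Let $Z$ be sound, and suppose that its $j$ earliest messages are $e_1,\dots,e_j$. If $j<M$, the $j+1$ earliest messages of $\mathrm{Out}(Z)$ are $e_1,\dots,e_{j+1}$. If $j=M$, then $Z=\mathrm{Out}(Z)=\{e_1,\dots,e_M\}$.*

*Proof.* We use induction over the slots up to that of $e_{j+1}$, or over all slots if $j=M$. If $Z$ agrees with the true execution before a slot, then $\mathrm{Out}(Z)$ agrees with it at that slot. Unless this is the slot of $e_{j+1}$, the set $Z$ agrees there too. Up to $e_j$ this is the hypothesis. After $e_j$ the slot is empty in the true execution, hence in $\mathrm{Out}(Z)$, and hence in $Z$ by soundness. ∎

In particular, a sound set with no pending message is the true set of messages. From it the hosts obtain all outputs.

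*Proof of Lemma 4.* We give two procedures. The first starts from $Z=\emptyset$ and repeatedly uses the BFS tree to find the earliest pending message and add it to $Z$. Every prefix of the true sequence is sound, so by Lemma 6 this adds $e_1,e_2,\dots$ in order. It takes $O(M_0D)$ rounds.

The second procedure takes $\widetilde O(D+n/B+M_0s)$ rounds. It cannot consult the whole network for each message, so it lets groups of nearby clusters run ahead and undoes their work when necessary.

**The hierarchy.** The leader learns which clusters are adjacent. Let $q$ be the number of clusters and let $a=\lceil\log q\rceil$. Applying the random partitions of Section 3 from the top down, the leader constructs and broadcasts nested partitions $\mathcal R_a,\dots,\mathcal R_0$ of the cluster graph. Their parts are called *regions*. The partition $\mathcal R_a$ has one region, and each region of $\mathcal R_i$ induces a subgraph of the cluster graph of diameter less than $2^i$. This takes $\widetilde O(D+n/B)$ rounds.

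The *level* of a message $z$ is the least $i$ such that a region of $\mathcal R_i$ contains both of its ends. Denote this region by $R(z)$. The true messages do not depend on the hierarchy, so

$$\mathbb E\big[2^{\mathrm{level}(e_j)}\big]\le\sum_{i<a}2^{i+1}\cdot O(\log n/2^i)=O(\log^2n).\tag{4}$$

**The procedure.** Start from $Z=\emptyset$. A *step* of a region $R$ does the following.

1. Find the earliest pending message $p$ whose sender is in $R$.
2. If $p$ exists and its receiver is also in $R$, delete from $Z$ all messages later than $p$ with both ends in $R$, and insert $p$.

At tick $t=1,2,\dots$, let $i\le a$ be the largest integer such that $2^i$ divides $t$, and let every region of $\mathcal R_i$ take a step. Flooding the minimum inside these regions costs $O(2^i\lambda)$ rounds. The first $t$ ticks therefore cost $O(t\lambda\log n)$ rounds in total.

**The invariant.** We claim that $Z$ stays sound, and that for every $z\in Z$, all pending messages with sender in $R(z)$ are later than $z$.

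Consider a step of $R$ that inserts $p$. If $z\in Z$ has exactly one end in $R$, then $R(z)$ contains $R$, so $z<p$ by the invariant. After the step, therefore, no member of $Z$ with an end in $R$ is later than $p$.

The step changes incoming messages only for clusters of $R$, and only from the slot of $p$ onwards. Thus $\mathrm{Out}(Z)$ changes only for senders in $R$, and only after the slot of $p$. It follows that $Z$ stays sound, that pending messages from outside $R$ are unchanged, and that all pending messages from $R$ are now later than $p$.

For the second part of the invariant, take $z$ in the new set $Z$. If $R(z)$ is disjoint from $R$, nothing relevant has changed. If $R(z)\subseteq R$, then $z\le p$, which suffices. If $R(z)$ strictly contains $R$, then $z<p$ by the old invariant, and the pending messages from $R(z)\setminus R$ are unchanged. This proves the claim. Steps of disjoint regions do not affect each other, so they can be performed simultaneously.

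**Progress.** Suppose that the $j<M$ earliest members of $Z$ are $e_1,\dots,e_j$. By Lemma 6, no pending message precedes $e_{j+1}$, so this prefix is never disturbed. If $e_{j+1}\notin Z$, it is the earliest pending message in the network, and it is inserted within $2^{\mathrm{level}(e_{j+1})}$ ticks.

By (4) and Markov's inequality, $O(M_0\log^2n)$ ticks suffice with probability at least $1/2$. After that many ticks, we check over the BFS tree whether any message is pending. If so, we restart with a new hierarchy. With high probability, $O(\log n)$ attempts suffice. ∎

## 8 $Relay_C$

We turn to the problem that matches Theorem 1. It differs from $Distance_k$ in that a node may hold as many pointers as it has links, and the pointers can travel along many edge-disjoint routes.

Each node $v$ owns at most $\deg(v)$ *items*, with distinct $O(\log n)$-bit names. Each item stores the name of an item, its *successor*. All nodes receive an integer $k\le n^2$ and the name of an item $x_0$. Let $x_i$ be the successor of $x_{i-1}$.

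Each link has a colour in $\{0,\dots,\lceil k/C\rceil\}$, known to its endpoints. It is promised that, for every positive colour, the links of that colour connect all nodes that own items. For each item $x$, its owner must output the least $i\le k$ with $x_i=x$, or $\infty$ if there is none.

**Theorem 7.** *$Relay_C$ has a deterministic $C$-light algorithm. For $B\ge\log n$ and $2\log n\le D\le n$, every CONGEST$_B$ algorithm that solves it with probability at least $2/3$ needs $\Omega(F/\log n)$ rounds on some $n$-node network of diameter at most $D$. This holds even with shared randomness and known topology.*

The light algorithm has $k$ stages of $n$ rounds. In stage $i$, the owner of $x_{i-1}$ floods the name $x_i$ over the links of colour $\lceil i/C\rceil$. Each link takes part in at most $C$ stages. The rest of this section proves the lower bound.

### 8.1 Following Two Permutations

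Let $X$ and $Y$ be disjoint sets of size $N$, and fix $x_0\in X$. Alice and Bob hold independent uniformly random bijections $f:X\to Y$ and $g:Y\to X$. Put $x_1=f(x_0)$, $x_2=g(x_1)$, and so on. We consider protocols in which the speaker and length of each message are fixed in advance.

**Lemma 8.** *Let $100\le k\le N/100$. After a public-coin protocol with at most $k/100$ messages and at most $N/100$ bits in total, Alice outputs $(x_1,\dots,x_k)$ correctly with probability less than $1/2$.*

*Proof.* By averaging, we may assume that the protocol is deterministic. Let $m$ be its number of messages. Regard $f$ and $g$ as sets of arcs, and put $\alpha=6/N$. A uniformly random bijection contains any $j$ given arcs with probability at most $(N-j)!/N!\le(e/N)^j\le(\alpha/2)^j$.

**Public arcs.** For the analysis, we refine the partition of inputs induced by the transcript. After each message, the input is uniform in a rectangle $\mathcal F\times\mathcal G$. The rectangle comes with a set $\rho$ of *public* arcs, present in all its inputs. We maintain that every set $\sigma$ of non-public arcs satisfies

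$$\Pr_{f\in\mathcal F}[\sigma\subseteq f]\le\alpha^{|\sigma|},\qquad\Pr_{g\in\mathcal G}[\sigma\subseteq g]\le\alpha^{|\sigma|}.\tag{5}$$

Initially this holds with $\rho=\emptyset$.

Suppose that Alice sends $c$ bits; the case of Bob is symmetric. Partition the members of $\mathcal F$ consistent with her message as follows. While the remaining set $\mathcal W$ is nonempty, choose an inclusion-maximal set $\sigma$ of non-public arcs with $\Pr_{f\in\mathcal W}[\sigma\subseteq f]\ge\alpha^{|\sigma|}$. Such a set exists because the empty set satisfies the inequality. Split off the members of $\mathcal W$ that contain $\sigma$, and declare $\sigma$ public in this part. Maximality gives (5) for the part.

Let $\mathcal W$ be the remaining set just before the part containing the actual $f$ is split off, and call $\log(|\mathcal F|/|\mathcal W|)$ the *loss* of this message. Restricting to the message contributes at most $c$ to the expected loss. If $u$ inputs are consistent with it, the splitting contributes at most $\frac1u\sum_{j=1}^u\log(u/j)\le\log e$.

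Let $\Lambda$ be the total loss. The final rectangle has measure at least $\alpha^{|\rho|}2^{-\Lambda}$. Since all its inputs contain $\rho$, its measure is at most $(\alpha/2)^{|\rho|}$. Hence $|\rho|\le\Lambda$, and

$$\mathbb E|\rho|\le N/100+m\log e\le N/50 .$$

The final set $\rho$ thus has more than $N/12$ arcs with probability at most $0.24$.

**Progress per message.** For a set $S$ of arcs, let $\phi(S)$ be the number of its arcs reachable from $x_0$ within $S$. We claim that, in any rectangle with $|\rho|\le N/12$,

$$\mathbb E\big[\phi(\rho\cup f)-\phi(\rho)\big]\le3,\tag{6}$$

and likewise for $g$.

The public arcs form disjoint paths and cycles. Call the paths with at least one arc *fragments*. The difference in (6) is zero unless the public walk from $x_0$ stops in $X$. In that case, the walk in $\rho\cup f$ continues along a non-public arc of $f$. It can go further only if the head of this arc has a public outgoing arc. Since $f$ is injective, that head is then the *first* item of a fragment.

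Until it stops or returns to $x_0$, the walk therefore enters distinct fragments $P_1,P_2,\dots$, each through a non-public arc of $f$. It gains at most $1+2\sum_i|P_i|$ arcs. Prescribing $P_1,\dots,P_i$ prescribes $i$ non-public arcs, which has probability at most $\alpha^i$ by (5). Both the number of fragments and their total length are at most $|\rho|$. The expected gain is thus at most $1+2\sum_{i\ge1}(\alpha|\rho|)^i\le3$, proving (6).

**Alice's answer.** A message makes only arcs of its speaker public. Apply (6) to each message and once more at the end, counting a gain as zero once $|\rho|>N/12$. By Markov's inequality, the final rectangle satisfies both $|\rho|\le N/12$ and $\phi(\rho\cup f)\ge k$ with probability at most $3(m+1)/k\le0.06$.

The length of the cycle of $g\circ f$ through $x_0$ is uniform in $\{1,\dots,N\}$. So the walk in $f\cup g$ closes in fewer than $k$ arcs with probability at most $k/(2N)\le0.005$.

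In every remaining case, the walk in $\rho\cup f$ stops at some $x_i\in Y$ with $i<k$ whose outgoing arc is not public. This event, the item $x_i$, and Alice's guess for $x_{i+1}$ are determined by $f$ and the rectangle. By (5), her guess is correct with probability at most $\alpha\le0.0006$. The four probabilities add up to less than $1/2$. ∎

### 8.2 The Networks

The network $G(w,\ell)$ has *columns* $0,\dots,\ell$ of $w$ nodes each, with a complete bipartite graph between consecutive columns. Column $0$ is contained in a clique $K_1$, and column $\ell$ in a clique $K_2$. Its diameter is at most $\ell+2$.

Suppose that $\ell=(p-1)h$, where $p\ge8$ is a power of two. The network $G(w,\ell,h)$ contains, in addition, a complete binary tree with $p$ leaves, each of whose edges is replaced by a path of length $h$. From left to right, its leaves are identified with one node in each of the columns $0,h,2h,\dots,\ell$. Every node is within distance $h(\log p+2)$ of the root, so the diameter is at most $2h\log n$ when $p\le n/4$.

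We call the parameters *admissible* if $w\ge2$, $w^2\le n/8$, and the columns and the tree, if present, have at most $n/4$ nodes together. We divide the remaining nodes between the cliques, so that each clique has at least $n/3$ nodes.

**Lemma 9.** *For admissible parameters, an algorithm that solves $Relay_C$ with probability at least $2/3$ needs*

1. *at least $\ell$ rounds and $\Omega(\min\{Cw^2\ell,\ n^2/(w^2B)\})$ rounds on $G(w,\ell)$;*
2. *$\Omega(\min\{Cw^2h,\ \ell,\ n^2/(B\log n)\})$ rounds on $G(w,\ell,h)$.*

*Proof.* Number the nodes of each column from $1$ to $w$. For each ordered pair $(i,j)$, consider the path that uses node $i$ in even columns and node $j$ in odd columns. These $w^2$ paths are edge-disjoint. A clique on $q$ nodes has $\lfloor q/2\rfloor$ edge-disjoint spanning trees. Joining each path to one tree in each clique gives $w^2$ edge-disjoint subgraphs, each connecting $K_1\cup K_2$.

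Put $N=\lfloor n^2/10\rfloor$ and $k=\min\{Cw^2,\lfloor N/100\rfloor\}$. Use $\lceil k/C\rceil$ of these subgraphs as the positive colour classes. Distribute the items of $X$ over $K_1$ and those of $Y$ over $K_2$ in a fixed way, with successors given by $f$ and $g$. Only the inputs in the cliques are private. From $f$ and the outputs in $K_1$, Alice can recover $(x_1,\dots,x_k)$.

Let the algorithm take $T$ rounds. Since $k\ge2$, the outputs in $K_1$ determine $g(x_1)$. Thus $T$ is at least the distance between the cliques, which is $\ell$ in the first network and at least $h$ in the second. This proves the lemma for $k<400$, so assume $k\ge400$. Alice and Bob simulate the algorithm, taking all its coins from public randomness.

**Without the tree.** Suppose that Alice knows the current states of all nodes outside $K_2$, and Bob knows those outside $K_1$. The messages from column $0$ to column $1$ in the next $\ell$ rounds depend only on states within distance $\ell-1$ of column $0$. Alice computes them and sends them to Bob, who does the symmetric thing. Both can then advance by $\ell$ rounds.

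The protocol has $2\lceil T/\ell\rceil$ messages and $O(w^2BT)$ bits. By Lemma 8, $T=\Omega(\min\{k\ell,\,n^2/(w^2B)\})$.

**With the tree.** We may assume $T\le(p/4-1)h$, since otherwise $T=\Omega(\ell)$. For $0\le j<p/4$, let $L_j$ consist of $K_1$, the columns $0,\dots,jh$, and all nodes of the subdivided tree whose descendant leaves all lie in these columns. Define $R_j$ symmetrically from the other end.

Every $L_j$ is at distance at least $h$ from every $R_{j'}$. Indeed, a path between them traverses either the two subdivided edges at the root, or the stretch of columns between the two middle leaves.

We maintain that, after $j$ exchanges, Alice knows the states at time $jh$ outside $R_j$, and Bob knows those outside $L_j$. This holds for $j=0$. At most $\log p$ tree links leave $R_{j+1}$, one for each maximal subtree contained in it. Bob computes the messages leaving over these links during the next $h$ rounds and sends them to Alice. He can do so because their senders are at distance at least $h$ from $L_j$.

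Every other link leaving $R_{j+1}$ starts in column $\ell-(j+1)h$, which is at distance at least $h$ from $R_j$. The messages on those links during these rounds therefore do not depend on the states that Alice lacks. She can now compute all states outside $R_{j+1}$ at time $(j+1)h$. The other direction is symmetric.

This protocol has $2\lceil T/h\rceil$ messages and $O(BT\log n)$ bits. By Lemma 8, $T=\Omega(\min\{kh,\,n^2/(B\log n)\})$.

In both bounds we may replace $k$ by $Cw^2$. If the two differ, then $k=\Omega(n^2)$ and the bandwidth term determines the minimum. ∎

### 8.3 Choosing the Parameters

*Proof of the lower bound in Theorem 7.* We have $F\le D+F_1+F_2$, where

$$F_1=\min\Big\{\Big(\frac{C^2n^4}B\Big)^{1/3},\,n\sqrt{\frac{CD}B},\,\frac{n^2}B\Big\},\qquad F_2=\min\Big\{\Big(\frac{C^2n^4}B\Big)^{1/3},\,(Cn^2D)^{1/3},\,\frac{n^2}B\Big\}.$$

The network $G(2,\lfloor D/10\rfloor)$ gives a lower bound of $\Omega(D)$.

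For $F_1$, use $G(w,\ell)$ with

$$w=\big\lceil2n/\sqrt{BF_1}\big\rceil,\qquad \ell=\big\lfloor\min\{D,n/w\}/5\big\rfloor .$$

Since $n\log n\le BF_1\le n^2$, we have $w\ge2$ and $w^2=O(n/\log n)$. The parameters are admissible, and the diameter is at most $D$. Moreover $n^2/(w^2B)=\Theta(F_1)$, and

$$Cw^2\ell=\Theta\Big(\min\Big\{\frac{Cn^2D}{BF_1},\ \frac{Cn^2}{\sqrt{BF_1}}\Big\}\Big)=\Omega(F_1),$$

because $F_1^2\le Cn^2D/B$ and $F_1^3\le C^2n^4/B$. Lemma 9 gives $\Omega(F_1)$.

For $F_2$, we may assume $F_2>\max\{D,F_1\}$. Then $n\sqrt{CD/B}<(Cn^2D)^{1/3}$, so $B>(Cn^2D)^{1/3}\ge F_2$. Together with $F_2\le n^2/B$, this gives $F_2\le n$. Put

$$h=\Big\lfloor\frac{D}{2\log n}\Big\rfloor,\qquad w=1+\Big\lceil\sqrt{\frac{F_2}{CD}}\Big\rceil,$$

let $p$ be the largest power of two with $ph\le F_2/20$, and let $\ell=(p-1)h$.

Since $F_2/h\ge2\log n$, we have $p\ge8$. Also $w^2=O(n/\log n)$, and $F_2^3\le Cn^2D$ gives $w\le3n/F_2$. The columns and the tree have at most $(w+2)ph\le n/4$ nodes. Thus $G(w,\ell,h)$ has admissible parameters and diameter at most $D$.

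Each of $Cw^2h$, $\ell$ and $n^2/(B\log n)$ is $\Omega(F_2/\log n)$, so Lemma 9 gives $\Omega(F_2/\log n)$. The hardest of the three networks proves the theorem. ∎

## 9 Conclusion

A bound on how often an algorithm uses each link implies a tradeoff between bandwidth and rounds for the problem it solves. We determined the worst case of this tradeoff, up to polylogarithmic factors, for randomized algorithms and diameter bounds of at least $2\log n$. The returns on bandwidth need not diminish: widening the links can help, then make no difference over a polynomial range, and then help in full proportion.

We do not know whether the simulation can be made deterministic, or carried out with polynomial local computation, in the same number of rounds. The tradeoff also remains open for constant diameter and for sparse networks, since our hard instances contain large cliques.
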